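\documentclass[9pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{The Price of Aligning a Stable Proxy with the Total Return in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning (RL) agents are judged by their total return but trained on a proxy, usually the discounted return, whose Bellman operator is a contraction. We ask whether a better proxy can be both stable and aligned with the total return. We allow any Bellman equation with $d$ value heads whose target, linear or not, is a $\gamma$-contraction in some norm, and any rule for turning the heads into actions. For trajectories of length at most $L$, exact alignment is possible if and only if $d\ge L$. With $N=(1-\gamma)(L-1)$, the smallest worst-case performance gap is $(\Theta(N/d))^d$ for $N\le d<L$, and it is a constant fraction of the return range unless $d=\Omega(N/\log N)$. For affine targets the logarithm can be removed. We also show that contraction in some norm is necessary for stability under least-squares function approximation. In particular, a Lipschitz proxy that is stable under every such approximator needs $L$ heads to lose less than half of the return range, so fixed-horizon Q-learning is optimal among these proxies.
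\end{abstract}

\section{Introduction}

An episodic reinforcement learning (RL) task is scored by its total return. Value-based algorithms nevertheless optimize the discounted return, because discounting makes the Bellman operator a contraction~\cite{sutton}. Yin \textit{et al.}~\cite{yin} call the resulting discrepancy the \textbf{objective misalignment problem}. Their bound on it contains a term of order $(1-\gamma)L$, where $\gamma$ is the discount factor and $L$ is the maximum trajectory length. They propose to reduce the discrepancy by tuning the terminal state value or by calibrating the rewards. They close by asking for a new proxy that grows with the total return and whose size can be controlled.

Size alone can be controlled by rescaling the total return, but this does not restore the contraction. The substance of the question is therefore whether a proxy can be aligned and stable at once. Example~\ref{ex:intro} shows what such a proxy must overcome.

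\begin{example}[actions that no terminal state value separates]
\label{ex:intro}
An episode ends in a win, with reward $1$, or a loss, with reward $0$. All other rewards are zero. Let $\theta=\gamma^m$. With probability $1/(1+\theta)$, action $a_1$ wins after a delay of $m$ steps, and otherwise it loses at once. Action $a_2$ is the same with winning and losing exchanged. The two actions have the same discounted value and the same distribution of trajectory lengths. They therefore remain tied for every terminal state value and every transformation $r\mapsto g(r)$ of the rewards. Table~\ref{tab:intro} compares their returns.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{||c|c|c||}
\hline
Action & Expected discounted return & Expected total return\\
\hline\hline
$a_1$ & $\theta/(1+\theta)\approx0.007$ & $1/(1+\theta)\approx0.993$\\
\hline
$a_2$ & $\theta/(1+\theta)\approx0.007$ & $\theta/(1+\theta)\approx0.007$\\
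\hline
\end{tabular}
\caption{Returns in Example~\ref{ex:intro}, evaluated at $\gamma=0.99$ and $m=500$.}
\label{tab:intro}
\end{table}

This example defeats one proxy only. A second value head with another discount factor separates the two actions. Nonlinear targets give still more freedom: in deterministic environments with nonnegative rewards, one bounded nonlinear head makes the gap arbitrarily small (Example~\ref{ex:det}). Nor is it enough to observe that a contraction attenuates distant rewards, since the rule that selects actions may amplify them again.

In this work we determine how far this freedom goes. Let $\Gap_L(d,\gamma)$ be the smallest worst-case loss of total return among all $\gamma$-contractive proxies with $d$ heads, when values lie in $[0,1]$. For $d<L$ and $m=\lfloor (L-1)/d\rfloor$ we prove
\begin{equation}
\label{eq:main}
\begin{aligned}
\frac12\left(\frac{1-\gamma^m}{1+5\gamma^m}\right)^{d}
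&\le \Gap_L(d,\gamma)\\
&\le \Pr\big[\Bin(L-1,1-\gamma)\ge d\big].
\end{aligned}
\end{equation}
Up to a logarithmic factor, \textbf{a stable proxy can be aligned only if the number of heads times the effective horizon $1/(1-\gamma)$ covers the trajectory length.}

\textbf{Contributions:}

(1) \textbf{A Lower Bound for Every Stable Proxy.} For any proxy we construct two actions whose heads are exactly equal and whose total returns differ (Theorem~\ref{thm:lower}). The bound holds in every norm and requires no linearity, monotonicity or limit on numerical precision.

(2) \textbf{The Optimal Alignment Gap.} A known construction, which stacks discounted problems, matches the lower bound up to the constant in the base once $d\ge(1-\gamma)(L-1)$ (Theorem~\ref{thm:main}). We also treat environments with cyclic states (Theorem~\ref{thm:cyclic}). For a constant target gap, our bounds on the number of heads differ by a logarithmic factor, which we remove for affine targets only (Theorem~\ref{thm:affine}).

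(3) \textbf{Necessity of Contraction.} Stability under function approximation forces the contraction that the lower bound uses (Theorem~\ref{thm:robust}). Hence \eqref{eq:main} also holds under a definition of stability that mentions no norm.

\section{Background}

\subsection{Related works}

Scalar Bellman equations with nonlinear targets were studied by van Hasselt \textit{et al.}~\cite{hasselt}, who gave conditions for contraction. Our proxies extend theirs to vectors. Several works approach a long horizon by combining short-horizon value functions. Efroni \textit{et al.}~\cite{efroni} solve a sequence of more heavily discounted problems with shaped rewards. Tang \textit{et al.}~\cite{tang} expand the value function in the discount factor, and Chen \textit{et al.}~\cite{chen} stack discounted problems to approximate a stochastic shortest path problem. De Asis \textit{et al.}~\cite{deasis} learn one head per horizon in order to avoid divergence under function approximation. The construction behind our upper bounds comes from these works. Our contribution is the converse, that no stable proxy does substantially better.

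Known limits on Markov rewards~\cite{abel,skalse} concern which objectives a scalar reward can express. Closer to our work, Xu~\cite{xu} shows that an exact continuous recursion for a summable criterion $\sum_t w_tr_t$ has minimal dimension equal to the Hankel rank of $w$. This rank is $L$ for the sum truncated after $L$ steps, which parallels our threshold for exact alignment. That result prescribes the criterion on all reward streams and does not treat approximation. We leave the criterion free and bound the loss of its policy. Results on the curse of memory in recurrent models~\cite{li,song} also show that stable recursions forget, using linearity or a bound on the sensitivity of the readout. We assume neither.

Gordon~\cite{gordon} proved convergence of fitted value iteration for non-expansive approximators, and Tsitsiklis and Van Roy~\cite{tvr} gave a two-state example of divergence. Perdomo \textit{et al.}~\cite{perdomo} characterize linear fitted evaluation by a spectral radius. Section~\ref{sec:stability} combines the two-state example with the theory of the joint spectral radius~\cite{rota,berger}.

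\subsection{Preliminaries}

A Markov decision process (MDP) has a finite \textbf{state set} $S$, a \textbf{terminal state set} $\partial S$, a transition kernel $P$ and a reward function $r(s,a,s')$. We write $S^\circ=S\setminus\partial S$. The \textbf{action set} $A$ is fixed and finite, with $|A|\ge2$. A trajectory ends on entering $\partial S$, and its \textbf{length} is its number of transitions. Policies may be randomized and depend on the history. The expected total return of a policy $\pi$ is $V^\pi$, and $V^+=\sup_\pi V^\pi$.

\begin{assumption}[normalized values]
\label{as:norm}
For every policy $\pi$ and every $s\in S^\circ$, we have $0\le V^\pi(s)\le1$.
\end{assumption}

Among the MDPs that satisfy Assumption~\ref{as:norm}, the class $\cM(L)$ consists of those whose trajectories all have length at most $L$. The class $\overline\cM(T)$ consists of those whose expected trajectory length is at most $T$ for every policy and initial state. It allows cyclic states. In both classes there is a stationary optimal policy $\pi^+$.

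A \textbf{proxy with $d$ heads} is a triple $\cP=(f,f_\partial,\rho)$. The \textbf{target} $f:\R\times(\R^d)^A\to\R^d$ and the \textbf{terminal target} $f_\partial:\R\to\R^d$ define a Bellman operator on functions $Q:S^\circ\times A\to\R^d$:
\begin{equation}
\label{eq:bellman}
\begin{aligned}
\cT Q(s,a)={}&\sum_{s'\in S^\circ}P(s'|s,a)\,f\big(r(s,a,s'),Q(s',\cdot)\big)\\
&+\sum_{s'\in\partial S}P(s'|s,a)\,f_\partial\big(r(s,a,s')\big).
\end{aligned}
\end{equation}
Squared-loss regression on sampled one-step targets estimates this operator. The agent solves $Q=\cT Q$. Its \textbf{decision rule} $\rho$ is any map from the heads $Q(s_0,\cdot),\dots,Q(s_t,\cdot)$ seen so far, together with internal randomness, to an action. We call the resulting policy $\pi_\cP$.

For $\gamma\in(0,1)$, the proxy is \textbf{$\gamma$-stable} if some norm on $\R^d$ satisfies
\begin{equation*}
\|f(r,q)-f(r,q')\|\le\gamma\max_{a}\|q_a-q'_a\|\quad\text{for all }r,q,q'.
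\end{equation*}
In that case $\cT$ is a $\gamma$-contraction on every MDP. On an acyclic MDP, backward induction determines $Q$ for any proxy. We define
\begin{equation*}
\Gap_L(\cP)=\sup_{\cM(L)}\ \max_{s\in S^\circ}\ \big[V^+(s)-V^{\pi_\cP}(s)\big].
\end{equation*}
The \textbf{optimal alignment gap} $\Gap_L(d,\gamma)$ is the infimum of $\Gap_L(\cP)$ over all $\gamma$-stable proxies with $d$ heads. The proxy and its norm may depend on $L$. We define $\overline\Gap_T(d,\gamma)$ in the same way from $\overline\cM(T)$.

\begin{example}[repeated reward calibration]
\label{ex:calib}
Suppose that $d$ discounted problems are solved in turn, each with a reward calibrated from the earlier solutions:
\begin{equation*}
f_j(r,q)=c_j\big(r,(q_{a,i})_{a\in A,\,i<j}\big)+\gamma_j\max_a q_{a,j}.
\end{equation*}
Let each $c_j(r,\cdot)$ be $C$-Lipschitz in the maximum norm. In the norm $\|x\|=\max_j\eta^j|x_j|$ with $0<\eta\le1$, the target has Lipschitz constant at most $\max_j\gamma_j+C\eta$. The proxy is thus $\gamma$-stable for every $\gamma>\max_j\gamma_j$. This includes ensembles of discount factors. With $d=1$ it includes every reward transformation and every terminal state value.
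\end{example}

\begin{example}[deterministic environments]
\label{ex:det}
For $K>0$ let $f_\partial(r)=\gamma e^{-K\max(r,0)}$ and $f(r,q)=f_\partial(r)\min_aq_a$, and choose the action with the smallest head. This proxy has one head, is $\gamma$-stable, and takes values in $[0,1]$. In a deterministic MDP in $\cM(L)$ with nonnegative rewards, it follows a trajectory that minimizes $\gamma^{\ell}e^{-KR}$, where $\ell$ is the length and $R$ the total return. Its loss is at most $L\ln(1/\gamma)/K$, which vanishes as $K\to\infty$.
\end{example}

\section{Analysis of Misalignment for General Proxies}
\label{sec:lower}

In view of Example~\ref{ex:det}, our hard instances use stochastic transitions. They involve the target only through the \textbf{delay map}
\begin{equation*}
\varphi(v)=f\big(0,(v,\dots,v)\big),\qquad v\in\R^d.
\end{equation*}

\begin{assumption}[contractive delay]
\label{as:delay}
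Some norm on $\R^d$ satisfies $\|\varphi(v)-\varphi(v')\|\le\gamma\|v-v'\|$ for all $v,v'$.
\end{assumption}

Every $\gamma$-stable proxy satisfies this assumption. It is weaker than $\gamma$-stability, since it says nothing about how the target compares actions.

Take two terminal states $\oplus$ and $\ominus$. The reward is $1$ on entering $\oplus$ and $0$ otherwise. \textbf{Lotteries} are the distributions over next states generated by three rules.
\begin{enumerate}
\item The point masses $\delta_\oplus$ and $\delta_\ominus$ are lotteries of length $1$.
\item A finite mixture of lotteries is a lottery. Its length is the largest length of its components.
\item For a lottery $u$, let $s_u$ be a non-terminal state at which every action has transition law $u$. The point mass $Du$ at $s_u$ is a lottery whose length is one more than that of $u$.
\end{enumerate}
An action with transition law $u$ has a head vector $q(u)\in\R^d$ and an expected total return $t(u)$, and $t(u)$ does not depend on later actions. By \eqref{eq:bellman}, both $q$ and $t$ are affine under mixtures, and
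\begin{equation}
\label{eq:delay}
q(Du)=\varphi(q(u)),\qquad t(Du)=t(u).
\end{equation}

We need two lemmas. Lemma~\ref{lem:pair} turns a pair of lotteries with equal heads into a wrong decision. Lemma~\ref{lem:cancel} supplies such a pair.

\begin{lemma}[indistinguishable lotteries]
\label{lem:pair}
Let $q(u)=q(w)$ and $t(u)-t(w)=\Delta>0$. Then $u$ and $w$ can be assigned to the actions of a new state $s_0$ so that $V^+(s_0)-V^{\pi_\cP}(s_0)\ge\Delta/2$.
\end{lemma}

\begin{proof}
Every assignment gives $Q(s_0,a)=q(u)$ for all $a$, so the distribution of the first action does not depend on the assignment. Some action has probability at most $1/2$. Assign $u$ to it and $w$ to all others.
\end{proof}

For a linear $\varphi$, the Cayley--Hamilton theorem would produce the pair. A nonlinear map does not commute with mixtures, so we instead alternate between delaying and mixing. Each round forces the difference of the heads into a new direction, and there are only $d$ directions. The difficulty is to control how much of the difference in return is lost in a round.

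\begin{lemma}[cancellation in $d$ rounds]
\label{lem:cancel}
Fix a norm on $\R^d$, $\theta\in(0,1)$ and $\sigma\in(0,1]$. Let $K_0\subseteq\dots\subseteq K_d$ be convex subsets of $\R^d\times\R$ that are symmetric about the origin. Suppose that:
\begin{enumerate}
\item[(i)] $(x_0,1)\in K_0$ for some $x_0\in\R^d$;
\item[(ii)] for every $k<d$ and $(x,t)\in K_k$, there is a $y$ with $\|y\|\le\theta\|x\|$ and $(\sigma y,\sigma t)\in K_{k+1}$.
\end{enumerate}
Then $(0,\Lambda^{-d})\in K_d$, where $\Lambda=\dfrac{1+5\theta}{\sigma(1-\theta)}$.
\end{lemma}

\begin{proof}
For a symmetric convex set $K$ and $0\le a\le b$, we have $aK\subseteq bK$ and $aK\pm bK=(a+b)K$. Suppose that the conclusion fails. Since $\Lambda\ge1$ and the sets increase,
\begin{equation}
\label{eq:contra}
(0,1)\notin\Lambda^kK_k\quad\text{for all }k\le d.
\end{equation}
For $k=0,\dots,d$ we construct a $k$-dimensional subspace $E_k\subseteq\R^d$ and a point $z_k\in\R^d$ such that:
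\begin{enumerate}
\item[(a)] $(z_k,1)\in\Lambda^kK_k$;
\item[(b)] $\|z_k+e\|\ge\|z_k\|$ for all $e\in E_k$;
\item[(c)] $(e,0)\in\Lambda^kK_k$ for all $e\in E_k$ with $\|e\|\le2\|z_k\|$.
\end{enumerate}
At $k=d$ we have $E_d=\R^d$, so (b) gives $z_d=0$, and then (a) contradicts \eqref{eq:contra}.

Start with $E_0=\{0\}$ and $z_0=x_0$. Given $E_k$ and $z=z_k$ with $k<d$, note that $z\ne0$ by (a) and \eqref{eq:contra}. Put
\begin{equation*}
K=\frac{\Lambda^k}{\sigma}K_{k+1},\qquad \beta=\frac{2\theta}{1-\theta}.
\end{equation*}
Then $\Lambda^kK_k\subseteq K$ and $(1+3\beta)K=\Lambda^{k+1}K_{k+1}$.

We first find a new direction. Applying (ii) to $\Lambda^{-k}(z,1)$ and rescaling gives a point $y$ with $\|y\|\le\theta\|z\|$ and $(y,1)\in K$. Let $g=y-z$. Then $(g,0)\in2K$ and $\|g\|\le(1+\theta)\|z\|$. For every $e\in E_k$, property (b) gives
\begin{equation}
\label{eq:far}
\|g+e\|\ge\|z-e\|-\|y\|\ge(1-\theta)\|z\|>0.
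\end{equation}
Hence $E_{k+1}=E_k+\R g$ has dimension $k+1$.

Next we show that
\begin{equation}
\label{eq:ball}
e\in E_{k+1},\ \|e\|\le2\theta\|z\|\ \Longrightarrow\ (e,0)\in3\beta K.
\end{equation}
Write $e=\alpha g+e_0$ with $e_0\in E_k$. By \eqref{eq:far}, $\|e\|\ge|\alpha|(1-\theta)\|z\|$, so $|\alpha|\le\beta$ and $(\alpha g,0)\in2\beta K$. Moreover,
\begin{equation*}
\|e_0\|\le2\theta\|z\|+\beta(1+\theta)\|z\|=2\beta\|z\|.
\end{equation*}
Applying (c) to $e_0/\beta$ gives $(e_0,0)\in\beta K$, which proves \eqref{eq:ball}.

Finally, let $z_{k+1}$ be a point of smallest norm in $y+E_{k+1}$. Property (b) holds by this choice, and $\|z_{k+1}\|\le\|y\|\le\theta\|z\|$. Property (c) then follows from \eqref{eq:ball}. The vector $z_{k+1}-y$ lies in $E_{k+1}$ and has norm at most $2\theta\|z\|$. Therefore
\begin{equation*}
(z_{k+1},1)=(y,1)+(z_{k+1}-y,0)\in(1+3\beta)K,
\end{equation*}
which is (a). This completes the induction.
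\end{proof}

\begin{theorem}[unavoidable misalignment]
\label{thm:lower}
Let $\cP$ have $d$ heads and satisfy Assumption~\ref{as:delay}. For every integer $m\ge1$ and every $p\in(0,1]$ there is an acyclic MDP with a state $s_0$ such that
\begin{equation*}
V^+(s_0)-V^{\pi_\cP}(s_0)\ge\frac12\left(p^m\,\frac{1-\gamma^m}{1+5\gamma^m}\right)^{d}.
\end{equation*}
In this MDP every trajectory has total return $0$ or $1$ and length at most $dm+1$, and every action ends the episode with probability at least $1-p$.
\end{theorem}

\begin{proof}
Let $D_pu=p\,Du+(1-p)\delta_\ominus$. Define sets of lotteries by
\begin{equation*}
U_0=\conv\{\delta_\oplus,\delta_\ominus\},\quad U_{k+1}=\conv\big(U_k\cup D_p^mU_k\big).
\end{equation*}
A lottery in $U_k$ has length at most $km+1$. It puts mass at least $1-p$ on terminal states, and so does the transition law of every non-terminal state that it can reach. Let
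\begin{equation*}
K_k=\big\{\big(q(u)-q(w),\,t(u)-t(w)\big):u,w\in U_k\big\}.
\end{equation*}
These sets are increasing and symmetric. They are convex because $q$ and $t$ are affine. The pair $(\delta_\oplus,\delta_\ominus)$ gives condition (i) of Lemma~\ref{lem:cancel}. By \eqref{eq:delay} and Assumption~\ref{as:delay},
\begin{align*}
\|q(D_p^mu)-q(D_p^mw)\|&\le p^m\gamma^m\|q(u)-q(w)\|,\\
t(D_p^mu)-t(D_p^mw)&=p^m\big(t(u)-t(w)\big).
\end{align*}
This is condition (ii) with $\theta=\gamma^m$ and $\sigma=p^m$. Lemma~\ref{lem:cancel} yields $u,w\in U_d$ with $q(u)=q(w)$ and $t(u)-t(w)=\Lambda^{-d}$. Lemma~\ref{lem:pair} completes the proof.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:cancel} uses (ii) for one point in each round, and otherwise only forms mixtures. Each round thus adds two chains of $m$ states, and the MDP needs at most $2dm+3$ states. Also, the disjoint union of the MDPs for finitely many proxies defeats each of them at some state. Tuning hyper-parameters over a finite grid for each environment therefore does not avoid the bound.
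\end{remark}

\begin{remark}
\label{rem:nstep}
Suppose that the target reads $n$ consecutive rewards and the heads $n$ steps ahead. If $s_u$ is replaced by a chain of $n$ states, the last of which has transition law $u$, then \eqref{eq:delay} still holds. Theorem~\ref{thm:lower} follows with length $ndm+1$, where $\gamma$ is the contraction factor of one backup.
\end{remark}

Many proxies have an affine delay map, even though their targets maximize over actions. Examples are discount ensembles and the constructions of~\cite{efroni,chen,deasis}. For these we obtain a stronger bound when $d$ is small.

\begin{theorem}[affine delay maps]
\label{thm:affine}
Let $\cP$ have $d$ heads and satisfy Assumption~\ref{as:delay} with an affine $\varphi$. If $d\le(1-\gamma)(L-1)/20$, then $\Gap_L(\cP)\ge2/5$.
\end{theorem}

\begin{proof}
Let $m=\lceil\ln4/(1-\gamma)\rceil\le2.4/(1-\gamma)$ and $n=7d$, so that $nm\le L-1$. The linear part $B$ of $\varphi^m$ has eigenvalues $\lambda_1,\dots,\lambda_d$ of modulus at most $\gamma^m\le1/4$. Let $K$ be the set of all differences $(q(u)-q(w),t(u)-t(w))$ of lotteries of length at most $L$. It is symmetric and convex. With $x_0=q(\delta_\oplus)-q(\delta_\ominus)$, the lotteries $D^{jm}\delta_\oplus$ and $D^{jm}\delta_\ominus$ show that $(B^jx_0,1)\in K$ for $0\le j\le n$.

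As in classical estimates of matrix powers~\cite{ptak}, let $h(z)$ be the remainder of $z^n$ modulo the characteristic polynomial of $B$. It has real coefficients, and $h(B)=B^n$. Newton's interpolation formula gives
\begin{equation*}
h(z)=\sum_{k=0}^{d-1}H_{n-k}(\lambda_1,\dots,\lambda_{k+1})\prod_{i=1}^{k}(z-\lambda_i),
\end{equation*}
where $H_{n-k}$ is the sum of all $\binom nk$ monomials of degree $n-k$ in its arguments. The sum $\|h\|_1$ of the absolute values of the coefficients of $h$ therefore satisfies
\begin{equation*}
\|h\|_1\le\sum_{k=0}^{d-1}\binom nk\Big(\frac14\Big)^{n-k}\Big(\frac54\Big)^{k}\le\frac{5^d}{2^{n}}\le\frac1{25}.
\end{equation*}
Combining the points $(B^jx_0,1)$ with the coefficients of $z^n-h(z)$ gives $(0,1-h(1))\in(1+\|h\|_1)K$. Hence $(0,\Delta)\in K$ for some $\Delta\ge12/13$, and Lemma~\ref{lem:pair} gives a loss of at least $6/13$.
\end{proof}

In both theorems the Bellman equation is solved exactly and the heads of the two actions coincide. \textbf{No amount of data, precision or post-processing of the heads can repair the decision.}

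\section{Aligned Proxy Design}
\label{sec:upper}

We now show that the lower bound is nearly attained. Algorithm~\ref{alg:stack} is the stacked discounted approximation of~\cite{chen}, which can also be read as $d$ rounds of the iteration in~\cite{efroni}. Each round adds back, as a reward, the previous round's estimate of the value that discounting removes. For $\theta=0$ its heads are those of fixed-horizon Q-learning~\cite{deasis}.

\begin{algorithm}
\caption{Stacked Reward Calibration}
\label{alg:stack}
\begin{algorithmic}[1]
\Require number of heads $d$, discount factor $\theta\in[0,1)$.
\State Set $V_0=0$. Every $V_j$ is zero on terminal states.
\For{$j$ from $1$ to $d$}
\State Calibrate the reward to $r(s,a,s')+(1-\theta)V_{j-1}(s')$.
\State Let $Q_j$ be its optimal $\theta$-discounted action value.
\State Set $V_j(s)=\max_aQ_j(s,a)$.
\EndFor
\State To act, start a counter at $j=d$ and be greedy for $Q_j$.
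\State After each transition, decrease $j$ by one with probability $1-\theta$. Once $j=0$, act arbitrarily.
\end{algorithmic}
\end{algorithm}

By Example~\ref{ex:calib}, this proxy is $\gamma$-stable for every $\gamma>\theta$. Its delay map is linear.

\begin{lemma}[loss of the stacked proxy]
\label{lem:stack}
Consider an MDP in $\cM(L)$ or $\overline\cM(T)$. Let $\ell$ be the trajectory length under $\pi^+$ from $s$, and let $X$ have law $\Bin(\ell-1,1-\theta)$ given $\ell$. The policy $\pi$ of Algorithm~\ref{alg:stack} satisfies $V^+(s)-V^\pi(s)\le\Pr[X\ge d]$.
\end{lemma}

\begin{proof}
The heads satisfy
\begin{equation*}
Q_j(s,a)=\E\big[r(s,a,s')+\theta V_j(s')+(1-\theta)V_{j-1}(s')\big].
\end{equation*}
This is the optimality equation of the MDP that is augmented with the counter and stopped when the counter reaches zero. Thus $V_d(s)$ is the optimal expected reward collected before stopping, and $\pi$ attains it. By Assumption~\ref{as:norm}, the expected reward after stopping lies in $[0,1]$ under any policy. Applied to $\pi$, this gives $V^\pi(s)\ge V_d(s)$. Under $\pi^+$, the counter reaches zero at a non-terminal state with probability $\Pr[X\ge d]$. Hence $V_d(s)\ge V^+(s)-\Pr[X\ge d]$.
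\end{proof}

\begin{remark}
For nonnegative rewards the counter is unnecessary. In that case $V_{d-1}\le V_d$, so a stationary policy $\pi$ that is greedy for $Q_d$ satisfies $V_d(s)\le\E_\pi[r+V_d(s')]$. Iterating gives $V^\pi\ge V_d$ again.
\end{remark}

\begin{theorem}[optimal alignment gap]
\label{thm:main}
Let $\gamma\in(0,1)$ and $N=(1-\gamma)(L-1)$. The bounds \eqref{eq:main} hold for all $1\le d<L$. Moreover:
\begin{enumerate}
\item[(1)] $\Gap_L(d,\gamma)=0$ if and only if $d\ge L$, and a gap of zero is then attained.
\item[(2)] If $N\le d<L$, then
\begin{equation*}
\frac12\Big(\frac{N}{16d}\Big)^d\le\Gap_L(d,\gamma)\le\Big(\frac{eN}{d}\Big)^d.
\end{equation*}
\item[(3)] If $N\ge1$ and $d\le N/(2\ln(12N))$, then $\Gap_L(d,\gamma)\ge1/4$. If $d\ge2N+\ln(1/\varepsilon)$, then $\Gap_L(d,\gamma)\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound in \eqref{eq:main} is Theorem~\ref{thm:lower} with $p=1$. The upper bound follows from Lemma~\ref{lem:stack} with $\ell\le L$, on letting $\theta\uparrow\gamma$. For $d\ge L$ the event $X\ge d$ is impossible, and for $d<L$ the lower bound is positive. This proves (1).

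For $d<L$ we have $m\ge(L-1)/(2d)$, and so $\gamma^m\le e^{-N/(2d)}$. If $d\ge N$, the inequality $1-e^{-x}\ge3x/4$ on $[0,1/2]$ gives
\begin{equation*}
\frac{1-\gamma^m}{1+5\gamma^m}\ge\frac16\cdot\frac{3N}{8d}=\frac{N}{16d}.
\end{equation*}
The binomial tail is at most $\binom{L-1}{d}(1-\gamma)^d\le(eN/d)^d$. This proves (2).

In the first case of (3), $d\le N$ and $\gamma^m\le1/(12N)$. The lower bound is then at least $\frac12(1-6\gamma^m)^d\ge\frac12(1-\frac{d}{2N})\ge\frac14$. In the second case, Markov's inequality for the exponential moment bounds the binomial tail by $e^{(e-1)N-d}\le\varepsilon$.
\end{proof}

For $d=1$, the optimal gap lies between $(1-\gamma^{L-1})/12$ and $1-\gamma^{L-1}$, and the upper bound is that of ordinary discounting. Thus \textbf{no stable scalar proxy improves on the discounted return by more than a constant factor in the worst case.} The term of order $(1-\gamma)L$ in~\cite{yin} is the first case of the law in (2), and it can be reduced only by adding heads. Among proxies with affine delay maps, Theorem~\ref{thm:affine} shows that $\Theta(N)$ heads are necessary and sufficient for any fixed gap below $2/5$ when $N\ge1$.

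With cyclic states the trajectory length is unbounded, and we measure the horizon by its expectation.

\begin{theorem}[alignment with cyclic states]
\label{thm:cyclic}
Let $T\ge2$, $\gamma\in(0,1)$, $d\ge1$ and $\bar N=(1-\gamma)T$. If $\bar N\le1$, then
\begin{equation*}
\tfrac12(\bar N/96)^d\le\overline\Gap_T(d,\gamma)\le\bar N^d.
\end{equation*}
If $\bar N\ge1$, then
\begin{equation*}
\tfrac12e^{-d(2\ln\bar N+10)/\bar N}\le\overline\Gap_T(d,\gamma)\le2e^{-d/(3\bar N)}.
\end{equation*}
In particular, no stable proxy with finitely many heads is exactly aligned on $\overline\cM(T)$.
\end{theorem}

\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:lower} with $p=1-1/T$. The resulting MDP lies in $\overline\cM(T)$. If $\bar N\le1$, take $m=\lceil T\rceil$. Then $p^m\ge1/8$, $1+5\gamma^m\le6$, and $1-\gamma^m\ge1-e^{-\bar N}\ge\bar N/2$. If $\bar N\ge1$, take $m=\lceil\ln(2\bar N)/(1-\gamma)\rceil$. Then $\gamma^m\le1/(2\bar N)$, and
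\begin{align*}
\frac{1+5\gamma^m}{1-\gamma^m}&\le1+12\gamma^m\le e^{6/\bar N},\\
p^m&\ge e^{-2m/T}\ge e^{-(2\ln\bar N+4)/\bar N}.
\end{align*}
Both lower bounds follow.

For the upper bounds we use Lemma~\ref{lem:stack}. The number $\binom{\ell-1}{k}$ counts the tuples $1\le t_1<\dots<t_k$ of times at which the state is non-terminal. From any non-terminal state, the expected number of later non-terminal times is at most $T$. Applying the Markov property $k$ times gives $\E\binom{\ell-1}{k}\le T^k$. With $\nu=(1-\theta)T$, it follows that $\E\binom Xk\le\nu^k$. Hence $\Pr[X\ge d]\le\nu^d$, and
\begin{equation*}
\E\Big(1+\frac1{2\nu}\Big)^X=\sum_{k\ge0}(2\nu)^{-k}\,\E\binom Xk\le2.
\end{equation*}
Markov's inequality now gives $\Pr[X\ge d]\le2e^{-d/(2\nu+1)}$. Letting $\theta\uparrow\gamma$ completes the proof.
\end{proof}

\section{Stability Condition Analysis}
\label{sec:stability}

Contraction is wanted because it keeps training stable. One might therefore hope to escape Theorem~\ref{thm:main} with a proxy that trains stably without being a contraction. We show that this fails for fitted Q-iteration with least-squares regression.

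An \textbf{approximator} consists of an offset $Q^0:S^\circ\times A\to\R^d$, a set of features on $S^\circ\times A$, and positive sampling weights. The offset plays the role of the initial output of a linearized network. Let $\Pi$ be the weighted least-squares projection onto the span of the features, applied to each head. Fitted Q-iteration is
\begin{equation}
\label{eq:fqi}
Q\ \longmapsto\ Q^0+\Pi\,(\cT Q-Q^0).
\end{equation}
The \textbf{expansion} of the approximator is the largest absolute row sum of $\Pi$.

For $\kappa>1$, a proxy is \textbf{$\kappa$-robust} if, for every MDP in $\cM(2)$ and every approximator of expansion at most $\kappa$, each fixed point of \eqref{eq:fqi} is Lyapunov stable. This means that runs stay arbitrarily close to the fixed point if they start close enough to it. The requirement is mild: it is local, it asks for no convergence, and it involves only MDPs with two steps.

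We use the theorem of Berger and Wang~\cite{berger}. For a nonempty bounded set $\mathcal J$ of $d\times d$ matrices, it states that
\begin{equation}
\label{eq:bw}
\begin{aligned}
&\lim_{n\to\infty}\ \sup_{J_i\in\mathcal J}\|J_n\cdots J_1\|_2^{1/n}\\
&\qquad=\limsup_{n\to\infty}\ \sup_{J_i\in\mathcal J}\operatorname{spr}(J_n\cdots J_1)^{1/n},
\end{aligned}
\end{equation}
where $\operatorname{spr}$ is the spectral radius. We also need Lyapunov's instability criterion, whose proof we recall because our maps need not be continuously differentiable.

\begin{lemma}[linearized instability]
\label{lem:lyap}
Let $F$ be a self-map of a Euclidean space with $F(x)=Mx+o(\|x\|)$ as $x\to0$ and $F(0)=0$. If $\operatorname{spr}(M)>1$, then $0$ is not Lyapunov stable.
\end{lemma}

\begin{proof}
Write $x=x_++x_-$ according to the invariant subspaces of $M$ for eigenvalues of modulus above one and at most one. For a small $\xi>0$, choose norms on these subspaces with $\|Mx_+\|\ge(1+4\xi)\|x_+\|$ and $\|Mx_-\|\le(1+\xi)\|x_-\|$. Let $\|x\|=\max(\|x_+\|,\|x_-\|)$. In some ball around $0$ we have $\|F(x)-Mx\|\le\xi\|x\|$. In this ball, $F$ preserves the inequality $\|x_-\|\le\|x_+\|$, and under it multiplies $\|x_+\|$ by at least $1+3\xi$. Every orbit that starts with $x_-=0$ and $x_+\ne0$ therefore leaves the ball.
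\end{proof}

\begin{theorem}[robustness and contraction]
\label{thm:robust}
Let $\kappa>1$.
\begin{enumerate}
\item[(1)] If a proxy is $\gamma$-stable with $\gamma<1/\kappa$, then \eqref{eq:fqi} is a contraction for every MDP and every approximator of expansion at most $\kappa$. In particular, the proxy is $\kappa$-robust.
\item[(2)] If a proxy is $\kappa$-robust and its delay map is Lipschitz, then it satisfies Assumption~\ref{as:delay} for every $\gamma\in(1/\kappa,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the norm $\max_{s,a}\|Q(s,a)\|$, the map $\cT$ is $\gamma$-Lipschitz and $\Pi$ is $\kappa$-Lipschitz. This proves (1).

For (2), let $\mathcal J$ be the set of Jacobians of $\varphi$ at its points of differentiability. This set is bounded, and by Rademacher's theorem almost every point is such a point. Take any such points $v_1,\dots,v_n$, with Jacobians $J_1,\dots,J_n$, and read indices modulo $n$.

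Consider the MDP with zero rewards in which every action leads from $s_i$ to $s_i'$ and from $s_i'$ to a terminal state. Feature $i$ equals $1$ at $s_i$, equals $\kappa$ at $s'_{i+1}$, and vanishes elsewhere, for all actions. The sampling weight is $1$ at each $(s_i,a)$ and $\varepsilon>0$ at each $(s'_i,a)$. For data $y$, averaged over actions, the least-squares coefficient of feature $i$ is
\begin{equation*}
\frac{y(s_i)+\varepsilon\kappa\,y(s'_{i+1})}{1+\varepsilon\kappa^2}.
\end{equation*}
The expansion is thus $\kappa(1+\varepsilon\kappa)/(1+\varepsilon\kappa^2)\le\kappa$. Choose the offset
\begin{align*}
Q^0(s'_i,a)&=v_i,\\
Q^0(s_i,a)&=\varphi(v_i)+\varepsilon\kappa\big(f_\partial(0)-v_{i+1}\big).
\end{align*}
In terms of the feature coefficients $w_i\in\R^d$, iteration \eqref{eq:fqi} becomes
\begin{equation*}
w_i\ \longleftarrow\ \frac{\varphi(v_i+\kappa w_{i-1})-\varphi(v_i)}{1+\varepsilon\kappa^2}.
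\end{equation*}
This map fixes $w=0$ and is differentiable there. The $n$-th power of its derivative is block diagonal, and one block is $(\kappa/(1+\varepsilon\kappa^2))^nJ_n\cdots J_1$. By robustness and Lemma~\ref{lem:lyap}, this block has spectral radius at most one. Letting $\varepsilon\to0$ gives $\operatorname{spr}(J_n\cdots J_1)\le\kappa^{-n}$.

Both sides of \eqref{eq:bw} are therefore at most $1/\kappa<\gamma$. Following Rota and Strang~\cite{rota}, define
\begin{equation*}
\|x\|=\sup_{n\ge0}\ \sup_{J_i\in\mathcal J}\ \gamma^{-n}\|J_n\cdots J_1x\|_2 .
\end{equation*}
This is finite, it is a norm, and $\|Jx\|\le\gamma\|x\|$ for all $J\in\mathcal J$. The Jacobians of a mollification of $\varphi$ are averages of elements of $\mathcal J$, so each mollification is $\gamma$-Lipschitz in this norm. The same holds for their limit $\varphi$.
\end{proof}

\begin{corollary}[price of robustness]
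\label{cor:robust}
Let $1\le d<L$, and consider proxies with $d$ heads and a Lipschitz delay map.
\begin{enumerate}
\item[(1)] The infimum of $\Gap_L(\cP)$ over $\kappa$-robust proxies obeys both bounds in \eqref{eq:main} with $\gamma=1/\kappa$.
\item[(2)] If $\cP$ is $\kappa$-robust for every $\kappa$, then $\Gap_L(\cP)\ge1/2$.
\end{enumerate}
With $d=L$ heads, there is a proxy that is $\kappa$-robust for every $\kappa$ and has gap zero.
\end{corollary}

\begin{proof}
For the lower bound in (1), combine Theorem~\ref{thm:robust}~(2) with Theorem~\ref{thm:lower} and let $\gamma\downarrow1/\kappa$. For the upper bound, Algorithm~\ref{alg:stack} is $\kappa$-robust whenever $\theta<1/\kappa$, by Theorem~\ref{thm:robust}~(1). Apply Lemma~\ref{lem:stack} and let $\theta\uparrow1/\kappa$. Letting $\kappa\to\infty$ in the lower bound gives (2). The last claim is Algorithm~\ref{alg:stack} with $\theta=0$.
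\end{proof}

Fixed-horizon methods avoid divergence at the cost of one value function per horizon~\cite{deasis}. Corollary~\ref{cor:robust} shows that for one-step targets of the form \eqref{eq:bellman} this cost is necessary. \textbf{Under robustness to every approximator, $L$ heads give exact alignment, while $L-1$ heads lose half of the return range.}

\section{Conclusion and Future Work}

We studied whether the discounted return can be replaced by a proxy that is equally stable and is aligned with the total return. In deterministic environments with nonnegative rewards, one bounded head comes arbitrarily close. In stochastic environments, exact alignment takes $L$ heads, and approximate alignment takes $(1-\gamma)L$ heads up to a logarithmic factor. Beyond that point the optimal gap is $(\Theta((1-\gamma)L/d))^d$, and repeated reward calibration attains this order. The same limits hold when stability is defined through function approximation.

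Two questions remain open. First, for a constant gap we have not decided whether nonlinear delay maps can save the factor $\log N$ that affine ones cannot. Second, the lower bound relies on the form \eqref{eq:bellman}. It does not cover targets that read the time index or the estimate being updated, as in quantile regression. By Remark~\ref{rem:nstep} it also weakens as targets read longer segments, and it does not restrict methods that read whole trajectories, such as the trajectory calibration of~\cite{yin}. A stable and aligned method with few heads would have to leave the class \eqref{eq:bellman} in some such way.

\begin{thebibliography}{99}

\bibitem{sutton} R.~S. Sutton and A.~G. Barto, \emph{Reinforcement Learning: An Introduction}, 2nd ed. MIT Press, 2018.

\bibitem{yin} S.~Yin, F.~Wen, P.~Liu, and T.~Luo, ``Bridging the gap between total and discounted return maximization in reinforcement learning,'' arXiv:2407.13279, 2024.

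\bibitem{hasselt} H.~van Hasselt, J.~Quan, M.~Hessel, Z.~Xu, D.~Borsa, and A.~Barreto, ``General non-linear Bellman equations,'' arXiv:1907.03687, 2019.

\bibitem{efroni} Y.~Efroni, G.~Dalal, B.~Scherrer, and S.~Mannor, ``Beyond the one-step greedy approach in reinforcement learning,'' in \emph{ICML}, 2018.

\bibitem{tang} Y.~Tang, M.~Rowland, R.~Munos, and M.~Valko, ``Taylor expansions of discount factors,'' in \emph{ICML}, 2021.

\bibitem{chen} L.~Chen, H.~Luo, and A.~Rosenberg, ``Policy optimization for stochastic shortest path,'' in \emph{COLT}, 2022.

\bibitem{deasis} K.~De~Asis, A.~Chan, S.~Pitis, R.~S. Sutton, and D.~Graves, ``Fixed-horizon temporal difference methods for stable reinforcement learning,'' in \emph{AAAI}, 2020.

\bibitem{abel} D.~Abel \emph{et al.}, ``On the expressivity of Markov reward,'' in \emph{NeurIPS}, 2021.

\bibitem{skalse} J.~Skalse and A.~Abate, ``On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks,'' in \emph{UAI}, 2023.

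\bibitem{xu} Y.~Xu, ``When can an infinite-stream evaluation support dynamic programming? Compatibility, recursive compression, and generalized summation,'' arXiv:2610.02842, 2026.

\bibitem{li} Z.~Li, J.~Han, W.~E, and Q.~Li, ``On the curse of memory in recurrent neural networks: Approximation and optimization analysis,'' in \emph{ICLR}, 2021.

\bibitem{song} Y.~Song, ``The cost of long memory: State, context, and stability complexity in sequence models,'' arXiv:2610.08816, 2026.

\bibitem{gordon} G.~J. Gordon, ``Stable function approximation in dynamic programming,'' in \emph{ICML}, 1995.

\bibitem{tvr} J.~N. Tsitsiklis and B.~Van~Roy, ``Feature-based methods for large scale dynamic programming,'' \emph{Machine Learning}, vol.~22, pp.~59--94, 1996.

\bibitem{perdomo} J.~C. Perdomo, A.~Krishnamurthy, P.~Bartlett, and S.~Kakade, ``A complete characterization of linear estimators for offline policy evaluation,'' arXiv:2203.04236, 2022.

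\bibitem{rota} G.-C. Rota and W.~G. Strang, ``A note on the joint spectral radius,'' \emph{Indagationes Mathematicae}, vol.~22, pp.~379--381, 1960.

\bibitem{berger} M.~A. Berger and Y.~Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra and its Applications}, vol.~166, pp.~21--27, 1992.

\bibitem{ptak} V.~Pt\'ak, ``Spectral radius, norms of iterates, and the critical exponent,'' \emph{Linear Algebra and its Applications}, vol.~1, pp.~245--260, 1968.

\end{thebibliography}
\end{document}
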